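# Technical Note: Quantile Sensitivities via Infinitesimal Perturbation Analysis at Almost Every Level under a Sharp $L\log\log L$ Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Fu (2015) identified the conditional mean of the infinitesimal perturbation analysis (IPA) derivative with a ratio of partial derivatives of the output distribution function, which they assumed continuously differentiable. We remove this smoothness assumption at almost every level. Suppose that, at one parameter value, the output has a density, is differentiable w.p.1, and has a Lipschitz bound $K$ with $\mathbb E[K\log\log(K+e)]<\infty$. Then almost every quantile is differentiable at that value, its derivative is the conditional mean of the IPA derivative, and the batched IPA estimator is consistent for it. The moment condition is sharp. For every law of $K$ that violates it and satisfies a monotone tail condition, there is a linear model with standard normal output at that value in which no quantile is differentiable there.

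*Key words:* quantile, gradient estimation, perturbation analysis, maximal function

## 1. Introduction

Quantiles such as Value at Risk are commonly optimized and allocated through their derivatives. IPA estimation of these derivatives rests on one identity: the derivative of a quantile is the mean of the sample derivative, given that the output equals the quantile. For linear portfolios, Gouriéroux, Laurent and Scaillet (2000) derived the identity from a joint density, and Tasche (2000) proved it under continuity conditions on a conditional density. Hoderlein and Mammen (2007) gave a version for nonseparable econometric models. Hong (2009) proved it for simulation outputs with an integrable Lipschitz bound, assuming continuity of the density, of the parameter derivative of the distribution function, and of the conditional mean. Jiang and Fu (2015, Theorem 1) stated it for a continuously differentiable distribution function and used it to analyze Hong's batched estimator. Other estimators were developed by Liu and Hong (2009) and Fu, Hong and Hu (2009), and Peng et al. (2017) treated their asymptotics together. These pointwise results all assume smoothness of a distribution, which is hard to check for a simulation model. Without smoothness, Mossino and Temam (1981) differentiated monotone rearrangements along linear perturbations in a weak sense, that is, after integration over the level. Weak convergence does not give the derivative of any individual quantile.

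This note determines how much integrability can replace smoothness. If the output has a density and its Lipschitz bound is in $L\log\log L$, then at almost every level the differentiability of the distribution function, the identity, and the differentiability of the quantile are all conclusions (Theorem 1). The density is needed only at the parameter value of interest, and it may be discontinuous everywhere. No moment condition of smaller order suffices, and for laws with a regular tail the condition is necessary and sufficient (Theorem 2 and Corollary 1). We also show that the theorem of Jiang and Fu needs some restriction on the sample paths, and that Hong's Lipschitz condition repairs it. Finally, we obtain limit theorems for the batched estimator at almost every level (Theorem 3).

## 2. IPA Representation of Quantile Sensitivities

Let $h(X(\theta);\theta)$ be a simulation output, with $\theta$ in an open interval. Denote its distribution function by $F(\cdot;\theta)$ and its $\alpha$-quantile by $q_\alpha(\theta)=\inf\{x:F(x;\theta)\ge\alpha\}$, $0<\alpha<1$. We fix $\theta$ and write
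$$Y_\delta=h(X(\theta+\delta);\theta+\delta),\qquad Y=Y_0,\qquad D=\frac{dY_\delta}{d\delta}\Big|_{\delta=0},\qquad q_\alpha=q_\alpha(\theta).$$
Let $\psi(y)$ be a Borel version of $\mathbb E[D\mid Y=y]$. Lebesgue measure is denoted by $|\cdot|$, and "a.e." always refers to it. The identity under study is
$$\psi(y)=-\frac{\partial_2F(y;\theta)}{\partial_1F(y;\theta)}.\tag{1}$$
Theorem 1 of Jiang and Fu (2015), whose manuscript version we follow, asserts (1) when the output is differentiable in $\theta$ w.p.1 and the following assumption holds.

**A1.** Near $(y,\theta)$, $F$ is continuously differentiable and $\partial_1F>0$.

These two hypotheses alone are not enough.

**Example 1.** Let $Z$ and $V$ be independent and uniform on $(0,3)$ and $(0,1)$, respectively. Let $g\not\equiv0$ be smooth and odd, vanishing outside $1\le|s|\le2$, with $0\le g\le1$ on $[1,2]$. Take $h=Z+g(\theta/V)$, $|\theta|<1$. Substitution gives $\mathbb E g(\theta/V)=c\theta$, where $c=\int_1^2g(s)s^{-2}ds>0$. Hence $F(y;\theta)=(y-c\theta)/3$ for $1<y<2$. All sample paths are smooth and A1 holds for these $y$. At $\theta=0$, however, $D=0$, while the right-hand side of (1) equals $c$.

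We therefore use the Lipschitz condition of Hong (2009), imposed only at the fixed $\theta$, and replace A1 by B2 and B3.

**B1.** W.p.1, $D$ exists and $|Y_\delta-Y|\le K|\delta|$ for $|\delta|\le\delta_0$, where $\delta_0>0$ is a constant and $\mathbb EK<\infty$.

**B2.** On an open interval $J$, possibly all of $\mathbb R$, the law of $Y$ has a density $f$.

**B3.** $\mathbb E[K\log\log(K+e);\,Y\in J]<\infty$.

Any finite moment of $K$ of order greater than one implies B3.

**Theorem 1.** *Assume B1 and B2.*

*(i) For a.e. $y\in J$ at which $\partial_2F(y;\theta)$ exists, it equals $-f(y)\psi(y)$. In particular, if A1 holds at $y\in J$, then $\psi$ has a continuous version near $y$, and this version satisfies (1) at $y$.*

*(ii) If B3 holds, then for a.e. $y\in J$, as $(s,\delta)\to(0,0)$,*
$$F(y+s;\theta+\delta)=F(y;\theta)+f(y)s-f(y)\psi(y)\delta+o(|s|+|\delta|).\tag{2}$$
*Thus both partial derivatives exist and satisfy (1) for a.e. $y\in J$ with $f(y)>0$.*

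*(iii) If B3 holds, then for a.e. $\alpha$ with $q_\alpha\in J$, the derivative $q'_\alpha(\theta)$ exists and equals $\psi(q_\alpha)$.*

The proof uses two lemmas. For an event $B\subset\{Y\in J\}$, let $f_B$ and $w_B$ be the densities on $\mathbb R$ of the measures $\Pr\{Y\in\cdot\,,B\}$ and $\mathbb E[D;Y\in\cdot\,,B]$. They exist by B1 and B2, and they are countably additive in $B$ up to null sets. For $B=\{Y\in J\}$ they equal $f$ and $f\psi$ on $J$. Put
$$\Delta=\mathbf 1\{Y_\delta\le y+s\}-\mathbf 1\{Y\le y\},\qquad \rho=|s|+|\delta|.$$
By B1, for $|\delta|\le\delta_0$,
$$|\Delta|\le\mathbf 1\{|Y-y|\le\max(K,1)\rho\}.\tag{3}$$

The first lemma handles bounded $K$. It is proved in Appendix A.

**Lemma 1.** *Assume B1 and B2. If $B\subset\{Y\in J\}$ and $K$ is bounded on $B$, then for a.e. $y$,*
$$\mathbb E[\Delta;B]=f_B(y)s-w_B(y)\delta+o(\rho).$$

Let $Mg(y)=\sup_{r>0}(2r)^{-1}\int_{y-r}^{y+r}|g|$. For integrable $g$, the Hardy–Littlewood inequality states that $|\{Mg>\lambda\}|\le3\|g\|_1/\lambda$, and $|g|\le Mg$ a.e. (Stein and Shakarchi 2005, Chapter 3). The second lemma is a form of the summation principle of Stein and Weiss (1969). Its short proof is included in Appendix B.

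**Lemma 2.** *If $\sum_{k\ge0}\|g_k\|_1\log(k+2)<\infty$, then $\sum_kMg_k<\infty$ a.e.*

*Proof of Theorem 1:* If $J\neq\mathbb R$, let $d$ be the distance from $y\in J$ to the complement of $J$. For small $\rho$, (3) gives
$$\mathbb E[|\Delta|;Y\notin J]\le\Pr\{K\ge d/\rho\}\le\frac\rho d\,\mathbb E[K;K\ge d/\rho]=o(\rho).\tag{4}$$

(i) Take $s=0$ and set $\Gamma_\delta(y)=\delta^{-1}\mathbb E\Delta+f(y)\psi(y)$. Let $B=\{Y\in J,K>c\}$. By (4), and by Lemma 1 applied to $\{Y\in J,K\le c\}$,
$$\Gamma_\delta(y)=\delta^{-1}\mathbb E[\Delta;B]+w_B(y)+o(1)\quad\text{for a.e. }y\in J.$$
Since $\int|\Delta|\,dy=|Y_\delta-Y|$, each of the first two terms has $L^1$ norm at most $\mathbb E[K;K>c]$. Fatou's lemma yields
$$\int_J\liminf_{n\to\infty}|\Gamma_{1/n}(y)|\,dy\le2\,\mathbb E[K;K>c].$$
Letting $c\to\infty$ shows that the lower limit vanishes a.e., which proves the first assertion. Under A1, $f=\partial_1F$ a.e. near $y$. The continuous function $-\partial_2F/\partial_1F$ is therefore a version of $\psi$ there.

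(ii) Let $B_0=\{Y\in J,K\le1\}$ and $B_k=\{Y\in J,\,2^{k-1}<K\le2^k\}$ for $k\ge1$. Put $g_k=2^kf_{B_k}$. Then $\|g_k\|_1\le2\mathbb E[K;B_k]$ for $k\ge1$, so B1 and B3 imply the hypothesis of Lemma 2. By (3),
$$\mathbb E[|\Delta|;B_k]\le\int_{y-2^k\rho}^{y+2^k\rho}f_{B_k}\le2\rho\,Mg_k(y).$$
Both $f_{B_k}$ and $|w_{B_k}|$ are at most $g_k\le Mg_k$ a.e. Hence, outside one null set of $y$,
$$\rho^{-1}\big|\mathbb E[\Delta;B_k]-f_{B_k}(y)s+w_{B_k}(y)\delta\big|\le3Mg_k(y)$$
for all $k$ and all $0<\rho\le\delta_0$. For a.e. $y$, the left-hand side tends to zero for each $k$ by Lemma 1, and the right-hand side is summable by Lemma 2. Dominated convergence for the sum over $k$, together with (4), gives (2).

(iii) If $U$ is uniform on $(0,1)$, then $q_U$ has the law of $Y$. Consequently, for a.e. $\alpha$ with $q_\alpha\in J$, the point $y=q_\alpha$ satisfies (2) and $f(y)>0$. Also $F(y;\theta)=\alpha$, because $J$ contains no atom. For any $\eta>0$, (2) gives
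$$F\big(y+\psi(y)\delta\pm\eta|\delta|;\,\theta+\delta\big)=\alpha\pm\eta f(y)|\delta|+o(|\delta|).$$
Thus $|q_\alpha(\theta+\delta)-y-\psi(y)\delta|\le\eta|\delta|$ for all small $\delta$. □

**Example 2.** Consider a quadratic position with jumps, $h=\theta Z^2+N_1-\sqrt2N_2$, $\theta>0$. Here $Z$ is standard normal, $N_1$ and $N_2$ are Poisson with positive means, and all three are independent. The density of $h$ blows up to the right of every point of the dense set $\{i-\sqrt2j:i,j=0,1,\dots\}$. Therefore A1 fails at every $y$, and so does the continuity of the density required by Tasche (2000) and Hong (2009). Assumptions B1–B3 hold with $K=Z^2$ and $J=\mathbb R$. For each $\theta>0$, Theorem 1 gives $q'_\alpha(\theta)=\mathbb E[Z^2\mid h=q_\alpha]$ for a.e. $\alpha$.

## 3. Sharpness of the Moment Condition

One might expect $\mathbb EK<\infty$ to suffice in Theorem 1(ii) and (iii). In this section we show that, without B3, differentiability can fail at every level.

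We say that a random variable $W\ge0$ has a *regular tail* if the sequence $t_k=2^k\Pr\{W\ge2^k\}$ is eventually nonincreasing.

**Theorem 2.** *Let $f$ be any probability density, and let $W$ have a regular tail with $\mathbb E[W\log\log(W+e)]=\infty$. There is a pair $(Y,D)$, where $Y$ has density $f$ and $D$ has the law of $W$, such that the model $h=Y+\theta D$ has the following property. At every point $y$ where $f$ is continuous and positive, with $\alpha=F(y;0)$,*
$$\limsup_{\delta\downarrow0}\frac{F(y;0)-F(y;\delta)}{\delta}=\infty,\qquad\limsup_{\delta\downarrow0}\frac{q_\alpha(\delta)-q_\alpha(0)}{\delta}=\infty.\tag{5}$$

An outcome with $D=2^k$ crosses the level $y$ if it starts within $\delta2^k$ below $y$. Different values of $D$ thus sample the law of $Y$ at different scales. We arrange for a single $\delta$, depending on $y$, to find an excess of mass at many scales at once.

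Write $A_rg(y)=r^{-1}\int_{y-r}^yg$. Let $d_i(x)=\lfloor2^ix\rfloor\bmod2$, $i\ge1$, be the binary digits of $x\in\mathbb R$. They are 1-periodic, and on $[0,1)$ they are independent fair bits. Dyadic intervals are closed on the left and open on the right.

**Lemma 3.** *Let $N\ge0$ and $L\ge1$ be integers, and put $T=N+4^{L+1}$. There are a function $S:\mathbb R\to\{0,\dots,4^{L+1}\}$ and a set $G\subset\mathbb R$, both determined by $d_{N+1},\dots,d_T$, with the following properties.*

*(i) The law of $S$ on $[0,1)$ depends only on $L$, and $|G\cap[0,1)|\ge1/7$.*

*(ii) For each $y\in G$ there is a set $\mathcal V$ of values of $S$ such that, with $r_v=2^{v-S(y)-T}$,*
$$\sum_{v\in\mathcal V}A_{r_v}\mathbf 1_{\{S=v\}}(y)\ge\frac L{16},$$
*and every interval $[y-r_v,y]$, $v\in\mathcal V$, lies in the dyadic interval of length $2^{-N}$ containing $y$.*

*Proof:* For $1\le j\le L$, put $\xi_j=d_{T-4^j}$ and $\gamma_j=d_{T-4^{j+1}+1}$. These are $2L$ distinct digits with positions in $(N,T]$. Define
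$$S(x)=2\sum_{j=1}^L4^j\xi_j(x).$$
Call $j$ *good* for $y$ if $\xi_j(y)=0$ and $\gamma_j(y)=1$. Let $G$ be the set of points with at least $L/8$ good indices. The number of good indices is at most $L$ and has mean $L/4$. Hence $L/4\le L/8+(7L/8)|G\cap[0,1)|$, and (i) follows.

Fix $y\in G$ and a good $j$. Let $\mathcal V_j$ consist of the $2^{j-1}$ values
$$v=2\sum_{i>j}4^i\xi_i(y)+2\cdot4^j+2\sum_{i<j}4^ie_i,\qquad e_i\in\{0,1\}.$$
For such $v$ we have $|v-S(y)-2\cdot4^j|<\frac23 4^j$, and therefore
$$4^j+1\le v-S(y)\le4^{j+1}-1.\tag{6}$$

Consider the dyadic interval of length $2^{4^{j+1}-T}\le2^{-N}$ containing $y$. Since $\gamma_j(y)=1$, the point $y$ lies in its right half. By the upper bound in (6), the interval contains $[y-r_v,y]$. In particular, $\xi_i=\xi_i(y)$ on $[y-r_v,y]$ for every $i>j$.

The vector $(\xi_1,\dots,\xi_j)$ has period $2^{4^j+1-T}$, and each of its $2^j$ values occupies the same fraction of a period. By the lower bound in (6), $r_v$ is an integer multiple of this period. Hence $A_{r_v}\mathbf 1_{\{S=v\}}(y)=2^{-j}$, and the sum over $\mathcal V_j$ is $1/2$.

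The sets $\mathcal V_j$ are disjoint, because $j$ is the largest index at which the bits defining $v$ differ from those defining $S(y)$. Their union over the good indices satisfies (ii). □

*Proof of Theorem 2:* We apply Lemma 3 to infinitely many disjoint blocks of digits.

*Step 1: Parameters.* All $t_k$ are positive, since $W$ is unbounded. Moreover $\sum_kt_k\log k=\infty$, because
$$\mathbb E[W\log\log(W+e);\,2^k\le W<2^{k+1}]\le2t_k\log\log(2^{k+1}+e).$$
Choose $m_0\ge16$ such that $t_k$ is nonincreasing for $k\ge m_0$. In the rest of the proof, $m,k\ge m_0$.

Put $L_m=\lfloor\log_4m\rfloor-1$. By monotonicity, $\sum_mt_{2m}L_m=\infty$. Define
$$\sigma_m=1+\sum_{i=m_0}^mt_{2i}L_i,\qquad\eta_m=\min(1,\sigma_m/L_m).$$
A divergent positive series remains divergent when each term is divided by the corresponding partial sum (the Abel–Dini theorem). Thus $\sum_mt_{2m}/\eta_m\ge\sum_mt_{2m}L_m/\sigma_m=\infty$. Let $p_m=2^{-\ell_m}$ be the largest integer power of two not exceeding $\min(1,t_{2m}/(8\eta_m))$. Then
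$$\eta_mp_m\le t_{2m}/8,\qquad\sum_mp_m=\infty,\qquad\eta_mL_m\to\infty.\tag{7}$$

*Step 2: Blocks of digits.* Starting from $T_{m_0-1}=0$, set $N_m=T_{m-1}+\ell_m$ and $T_m=N_m+4^{L_m+1}$. Let $S_m$ and $G_m$ be given by Lemma 3 for $(N_m,L_m)$, so that $0\le S_m\le m$. Let
$$Q_m=\{x:d_i(x)=0\text{ for }T_{m-1}<i\le N_m\}.$$
On $[0,1)$, the sets $Q_m\cap G_m$ are independent and have measure at least $p_m/7$. By the second Borel–Cantelli lemma and periodicity, the set $\mathcal Z\subset\mathbb R$ of points lying in only finitely many of them is null. Choose open sets $O_k\supset\mathcal Z$ with $|O_k|\le t_k$, and define
$$g_k(x)=\mathbf 1_{O_k}(x)+\sum_m\eta_m\mathbf 1\{x\in Q_m,\ m+S_m(x)=k\}.$$

*Step 3: The joint law.* Put $f_0(x)=\min(f(x),e^{-|x|}/4)$. Since $\sum_{n\in\mathbb Z}f_0(x+n)\le1$, every nonnegative 1-periodic $g$ satisfies $\int f_0g\le\int_0^1g$. Let $\pi_L$ be the probability mass function of $S$ in Lemma 3. As $Q_m$ and $S_m$ depend on disjoint digits,
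$$\int f_0g_k\le\frac{t_k}4+\sum_{k/2\le m\le k}\eta_mp_m\,\pi_{L_m}(k-m)\le\frac{t_k}2.\tag{8}$$
For the last inequality, note that $\eta_mp_m\le t_k/8$ in the range of summation. In that range $L_m$ takes at most two values, and for each of them the probabilities sum to at most one.

We also have $\sum_k2^{-k}g_k(x)\le\sum_k2^{-k}+\sum_m2^{-m}\le1$. We may therefore draw $Y$ with density $f$ and, given $Y=x$, set $D_0=2^k$ with probability $2^{-k}g_k(x)f_0(x)/f(x)$, and $D_0=0$ otherwise. By (8),
$$\Pr\{D_0\ge2^k\}\le\sum_{l\ge k}2^{-l}t_l/2\le2^{-k}t_k=\Pr\{W\ge2^k\}.$$
The only positive values of $D_0$ are the $2^k$, so $D_0$ is stochastically dominated by $W$. Using an auxiliary uniform variable, write $D_0$ as its own quantile function evaluated at a uniform $U$. Let $D$ be the quantile function of $W$ evaluated at the same $U$. Then $D\ge D_0$, and $D$ has the law of $W$.

*Step 4: The distribution function.* Fix $y$ where $f$ is continuous and positive. Near $y$, $f$ is bounded and $f_0\ge c$ for some $c>0$. For $\delta>0$, put
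$$\Lambda(\delta)=F(y;0)-F(y;\delta)=\Pr\{Y\le y<Y+\delta D\}.$$
Since $D\ge D_0$,
$$\frac{\Lambda(\delta)}\delta\ge\sum_kA_{\delta2^k}(f_0g_k)(y).\tag{9}$$
If $y\in\mathcal Z$, each term has lower limit at least $c$ as $\delta\downarrow0$, because $O_k$ is a neighborhood of $y$. Then $\Lambda(\delta)/\delta\to\infty$.

If $y\notin\mathcal Z$, then $y\in Q_m\cap G_m$ for infinitely many $m$. For such $m$, take $\delta_m=2^{-m-S_m(y)-T_m}$ and keep only the terms $k=m+v$, $v\in\mathcal V$, in (9). Here $\delta_m2^k=r_v$. By Lemma 3, the averaging intervals lie in the dyadic interval of length $2^{-N_m}$ containing $y$. That interval is contained in $Q_m$, and $f_0\ge c$ on it when $m$ is large. Therefore
$$\Lambda(\delta_m)/\delta_m\ge c\,\eta_mL_m/16,$$
which tends to infinity by (7). This proves the first statement in (5).

*Step 5: The quantile.* Since $f>0$ near $y$, we have $q_\alpha(0)=y$. Fix $C>0$. On the event $\{Y\le y<Y+\delta D/2\}$, either $D\ge2C$ and $Y+\delta D>y+C\delta$, or $D<2C$ and $Y>y-C\delta$. It follows that
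$$F(y+C\delta;\delta)-\alpha\le\Pr\{|Y-y|\le C\delta\}-\Lambda(\delta/2).$$
The probability on the right is $O(\delta)$. By Step 4, the right-hand side is negative along a sequence $\delta\downarrow0$, and along that sequence $q_\alpha(\delta)>y+C\delta$. Since $C$ is arbitrary, (5) follows. □

**Corollary 1.** *(i) Let $W\ge0$ have a finite mean and a regular tail. The following are equivalent:*

*(a) $\mathbb E[W\log\log(W+e)]<\infty$.*

*(b) In every model satisfying B1 and B2, with $J=\mathbb R$ and $K$ distributed as $W$, we have $q'_\alpha(\theta)=\psi(q_\alpha)$ for a.e. $\alpha$.*

*(c) For every pair $(Y,D)$ with $Y$ standard normal and $D$ distributed as $W$, at least one quantile of $Y+\theta D$ is differentiable at $\theta=0$.*

*(ii) Let $\Phi:[0,\infty)\to[0,\infty)$ satisfy $\Phi(t)=o(t\log\log t)$ as $t\to\infty$. There is a pair $(Y,D)$, with $Y$ standard normal, $D\ge0$ and $\mathbb E[D+\Phi(D)]<\infty$, such that no quantile of $Y+\theta D$ is differentiable at $\theta=0$.*

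*Proof:* (i) Theorem 1 shows that (a) implies (b). Taking $K=D$ shows that (b) implies (c), and Theorem 2 shows that (c) implies (a).

(ii) Since $2^{-k}\Phi(2^k)=o(\log k)$, there are integers $n_j$, $j\ge1$, with
$$\log n_j\ge2^j,\qquad\sum_{k=1}^{n_j}2^{-k}\Phi(2^k)\le2^{-j}n_j\log n_j.$$
Put $a_k=\sum_{j:n_j\ge k}(n_j\log n_j)^{-1}$, so that $\sum_{k\ge1}a_k\le1$. Let $W=2^k$ with probability $2^{-k}a_k$, $k\ge1$, and $W=0$ otherwise. Then $\mathbb EW\le1$ and $\mathbb E\Phi(W)\le\Phi(0)+1$. The sequence $t_k=\sum_{l\ge0}2^{-l}a_{k+l}$ is nonincreasing. Finally,
$$\sum_ka_k\log k=\sum_j\frac{\log(n_j!)}{n_j\log n_j}=\infty,$$
so Theorem 2 applies. □

**Example 3.** Suppose $\Pr\{W>t\}=1/(t\log t\,(\log\log t)^\beta)$ for large $t$, with $\beta>1$. The mean is finite, and the statements in Corollary 1(i) hold exactly when $\beta>2$.

**Remark 1.** The regular tail assumption cannot be dropped from Theorem 2. Let $K=2^{k_j}$ with probability $2^{-j-k_j}$, where $k_j=2^{2^j}$ and $j\ge1$, and let $K=0$ otherwise. Then $\mathbb E[K\log\log(K+e)]=\infty$. The proof of Theorem 1 still works, because Lemma 2 can be applied to the nonzero $g_k$ numbered consecutively.

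**Remark 2.** Assembling finite examples on independent sets, as in Step 2, is the method of Stein (1961). Treating a null set by small open covers is also classical. Lemma 3 expresses the failure of a weak type $(1,1)$ inequality. Such failures were recently proved for rough and for lacunary spherical maximal operators (arXiv:2612.23352, arXiv:2612.26394). Those results are not used here.

## 4. Asymptotic Unbiasedness, Consistency and Asymptotic Normality

Order $n$ independent copies of $(Y,D)$ by their first components, breaking ties at random. Let $I_n$ be the second component of the pair of rank $\lceil\alpha n\rceil$. The batched estimator of Hong (2009) is
$$\hat q'_{n,k}=\frac1k\sum_{i=1}^kI_{n,i},$$
where the $I_{n,i}$ are independent copies of $I_n$. Jiang and Fu (2015) analyze it under A1 and $\sup_n\mathbb EI_n^2<\infty$. Under B1–B3, neither assumption is needed for consistency at almost every level. The proof is a Lebesgue point argument of the kind used in nonparametric regression (cf. Devroye 1981), and Theorem 1 identifies the limit as a derivative.

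**Theorem 3.** *Assume B1–B3. For a.e. $\alpha$ with $q_\alpha\in J$, the following hold.*

*(i) $\mathbb EI_n\to q'_\alpha$, and $\lim_{n\to\infty}\lim_{k\to\infty}\hat q'_{n,k}=q'_\alpha$ w.p.1.*

*(ii) $\mathbb E|\hat q'_{n,k}-q'_\alpha|\to0$ as $\min(n,k)\to\infty$.*

*(iii) If $\mathbb ED^2<\infty$, then as $\min(n,k)\to\infty$,*
$$\sqrt k\,(\hat q'_{n,k}-\mathbb EI_n)\xrightarrow{d}\mathcal N\big(0,\operatorname{Var}(D\mid Y=q_\alpha)\big).$$
*Here $\mathbb EI_n$ can be replaced by $q'_\alpha$ if, in addition, $\sqrt k/n\to0$ and $\psi(q_u)=\psi(q_\alpha)+a(u-\alpha)+O((u-\alpha)^2)$ as $u\to\alpha$, for some constant $a$.*

*Proof:* Let $\nu_u$ be the conditional law of $D$ given $Y=q_u$. By independent randomization within atoms, write $Y=q_U$ with $U$ uniform. Then $D$ has law $\nu_u$ given $U=u$, and the sample may be ordered by $U$. Thus, whenever $\mathbb E|\varphi(D)|<\infty$,
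$$\mathbb E\varphi(I_n)=\int_0^1\nu_u(\varphi)\,b_n(u)\,du,\tag{10}$$
where $b_n$ is the $\mathrm{Beta}(\lceil\alpha n\rceil,n-\lceil\alpha n\rceil+1)$ density.

The mode of $b_n$ is $u_n=\alpha+O(1/n)$, and $b_n(u_n)=O(\sqrt n)$ by Stirling's formula. Pinsker's inequality for Bernoulli laws gives $b_n(u)\le b_n(u_n)e^{-2(n-1)(u-u_n)^2}$. Hence
$$b_n(u)\le C_\alpha\sqrt n\,e^{-n(u-\alpha)^2/2}.\tag{11}$$
Integrals of an $L^1$ function against probability densities satisfying (11) converge to its value at $\alpha$ whenever $\alpha$ is a Lebesgue point (Stein and Shakarchi 2005, Chapter 3, Theorem 2.1). So, for a.e. $\alpha$, $\nu_\alpha$ has finite mean $\psi(q_\alpha)$, and $\mathbb E\varphi(I_n)\to\nu_\alpha(\varphi)$ simultaneously for $\varphi(x)=x$ and for $\varphi_c(x)=|x|\mathbf 1\{|x|>c\}$, $c=0,1,\dots$.

Part (i) now follows from Theorem 1(iii) and the strong law of large numbers. For (ii), truncation at $c$ gives
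$$\mathbb E|\hat q'_{n,k}-\mathbb EI_n|\le c/\sqrt k+2\,\mathbb E\varphi_c(I_n).$$
Let $\min(n,k)\to\infty$ and then $c\to\infty$, and use (i).

For (iii), apply the same argument to the functions $\varphi_c^2$. For a.e. $\alpha$, it shows that $(I_n^2)$ is uniformly integrable and that $\operatorname{Var}I_n$ tends to the variance of $\nu_\alpha$. The Lindeberg–Feller theorem gives the limit, or Chebyshev's inequality does if that variance is zero. The beta law has mean $\alpha+O(1/n)$ and variance $O(1/n)$. By (11), the part of (10) outside a fixed neighborhood of $\alpha$ is exponentially small. The assumed expansion therefore gives $\mathbb EI_n-q'_\alpha=O(1/n)$, which proves the last assertion. □

## 5. Conclusion

For an output that has a density, is differentiable w.p.1, and has a Lipschitz bound in $L\log\log L$, the IPA representation of quantile sensitivities holds at almost every level without smoothness of the output distribution. The batched estimator is consistent at almost every level as well. Below this integrability threshold, even a linear model with normal output at the nominal parameter can have no differentiable quantile there. The almost-everywhere statements do not certify a level chosen in advance. At such a level, Theorem 1(i) gives the identity under A1 and B1. A complete description of the admissible laws of $K$ with irregular tails is not obtained here.

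## Appendix

### A. Proof of Lemma 1

Let $K\le c$ on $B$, with $c\ge1$. For an event $C\subset B$, write
$$\mathcal E(C)=\limsup_{\rho\to0}\rho^{-1}\big|\mathbb E[\Delta;C]-f_C(y)s+w_C(y)\delta\big|.$$
Let $R_m$ be the essential supremum of the family of random variables $|(Y_\delta-Y)/\delta-D|$, $0<|\delta|\le\delta_0/m$. Each $R_m$ is w.p.1 the supremum of a countable subfamily, so B1 implies $R_m\downarrow0$ w.p.1.

Fix a rational $\varepsilon>0$. Up to a null event, $B$ is partitioned into $C_m=B\cap\{R_m>\varepsilon\}$ and the finitely many events
$$C_{m,l}=B\cap\{R_m\le\varepsilon,\ l\varepsilon\le D<(l+1)\varepsilon\},\qquad l\in\mathbb Z,\ |l|\le c/\varepsilon+1.$$
Only countably many events arise as $\varepsilon$ and $m$ vary. We may therefore assume that $y$ is a Lebesgue point of all their densities, and that the a.e. relations used below hold at $y$.

On $C=C_{m,l}$, we have $|Y_\delta-Y-l\varepsilon\delta|\le2\varepsilon|\delta|$ w.p.1 for each $|\delta|\le\delta_0/m$. Hence, with oriented integrals,
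$$\int_y^{y+s-l\varepsilon\delta-2\varepsilon|\delta|}f_C\;\le\;\mathbb E[\Delta;C]\;\le\;\int_y^{y+s-l\varepsilon\delta+2\varepsilon|\delta|}f_C.$$
The two integrals equal $f_C(y)(s-l\varepsilon\delta\mp2\varepsilon|\delta|)+o(\rho)$. Since $|w_C-l\varepsilon f_C|\le\varepsilon f_C$ a.e., we obtain $\mathcal E(C)\le3\varepsilon f_C(y)$.

On $C_m$, (3) gives $|\mathbb E[\Delta;C_m]|\le2c\rho f_{C_m}(y)+o(\rho)$. Since $|w_{C_m}|\le cf_{C_m}$ a.e., we obtain $\mathcal E(C_m)\le3cf_{C_m}(y)$. Summing over the partition,
$$\mathcal E(B)\le3\varepsilon f_B(y)+3cf_{C_m}(y).$$
The events $C_m$ decrease to a null event, so $f_{C_m}\downarrow0$ a.e. Let $m\to\infty$ and then $\varepsilon\to0$. □

### B. Proof of Lemma 2

Each $Mg_k$ is finite a.e., and $\sum_k|\{Mg_k>1\}|\le3\sum_k\|g_k\|_1<\infty$. Hence, for a.e. $y$, $Mg_k(y)\le1$ for all large $k$. With $\varepsilon_k=(k+2)^{-2}$,
$$\int\big(\min(Mg_k,1)-\varepsilon_k\big)^+=\int_{\varepsilon_k}^1|\{Mg_k>\lambda\}|\,d\lambda\le6\|g_k\|_1\log(k+2).$$
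The right-hand side is summable, and so is $\varepsilon_k$. Therefore $\sum_k\min(Mg_k,1)<\infty$ a.e., and the lemma follows. □

## References

An answer to Stein's open problem on weak (1,1) bounds for rough maximal operators. 2026. Preprint, arXiv:2612.23352.

Devroye, L. 1981. On the almost everywhere convergence of nonparametric regression function estimates. *Ann. Statist.* **9**(6) 1310–1319.

Failure of weak type (1,1) for the lacunary spherical maximal operator. 2026. Preprint, arXiv:2612.26394.

Fu, M. C., Hong, L. J., Hu, J. Q. 2009. Conditional Monte Carlo estimation of quantile sensitivities. *Management Sci.* **55**(12) 2019–2027.

Gouriéroux, C., Laurent, J. P., Scaillet, O. 2000. Sensitivity analysis of values at risk. *J. Empirical Finance* **7** 225–245.

Hoderlein, S., Mammen, E. 2007. Identification of marginal effects in nonseparable models without monotonicity. *Econometrica* **75**(5) 1513–1518.

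Hong, L. J. 2009. Estimating quantile sensitivities. *Oper. Res.* **57**(1) 118–130.

Jiang, G., Fu, M. C. 2015. Technical note: On estimating quantile sensitivities via infinitesimal perturbation analysis. *Oper. Res.* **63**(2) 435–441.

Liu, G., Hong, L. J. 2009. Kernel estimation of quantile sensitivities. *Naval Res. Logist.* **56**(6) 511–525.

Mossino, J., Temam, R. 1981. Directional derivative of the increasing rearrangement mapping and application to a queer differential equation in plasma physics. *Duke Math. J.* **48**(3) 475–495.

Peng, Y., Fu, M. C., Glynn, P. W., Hu, J. 2017. On the asymptotic analysis of quantile sensitivity estimation by Monte Carlo simulation. *Proc. 2017 Winter Simulation Conference.*

Stein, E. M. 1961. On limits of sequences of operators. *Ann. of Math.* **74** 140–170.

Stein, E. M., Shakarchi, R. 2005. *Real Analysis.* Princeton University Press, Princeton, NJ.

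Stein, E. M., Weiss, N. J. 1969. On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* **140** 35–54.

Tasche, D. 2000. Conditional expectation as quantile derivative. Preprint, arXiv:math/0104190.
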